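# Worst-case learning of gapped phases in $D\ge 2$ dimensions: the precision exponent is $1+D/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unknown family of finite-range Hamiltonians $H(x)$ on $n$ qubits in $D\ge2$ dimensions, with one parameter per site, a unique ground state and a constant gap. A learner receives single copies of ground states at uniformly random $x$. With probability $1-\delta$, it must predict all local observables to precision $\epsilon$ at every $x$. Onorati, Rouzé, Stilck França and Watson achieved this with a number of samples quasi-polynomial in $1/\epsilon$. We show that, for large lattices and sufficiently large constant range and strength, the optimal number is
$$N=\log(n/\delta)\,\exp\big(\log^{1+D/2+o(1)}(1/\epsilon)\big).$$
In particular, a polynomial dependence on the precision is impossible.

The lower bound is unconditional. It allows collective measurements and any non-adaptive choice of training points, and uses Hamiltonians that depend trigonometrically on $x$. The upper bound holds for every such gapped family and uses single-qubit measurements. It rests on a new clustering estimate: the joint response of a gapped ground state to $k\le\ell^2$ perturbations at mutual distance at least $\ell$ is at most $k!\,C^ke^{-c\ell\sqrt k}$, in any dimension.

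## I. Introduction

Preparing a many-body ground state is costly, and a Hamiltonian with adjustable couplings has a different ground state for each setting. One would like to measure a few settings and infer the others. Huang et al. [2] proved that this is possible within a gapped phase, with small error on average over the setting.

Onorati, Rouzé, Stilck França and Watson [1] obtained a stronger guarantee. From uniformly random training points, their algorithm predicts local observables at *every* point of the phase. It uses polylogarithmically many samples in the system size and $e^{\operatorname{polylog}(1/\epsilon)}$ in the precision. A local observable feels only about $\log^D(1/\epsilon)$ parameters, and the algorithm waits for training points that match the target on all of them. This leaves open whether the quasi-polynomial cost is necessary.

**The cost of a worst-case guarantee.** We show that it is necessary when $D\ge2$, if the interactions are unknown and the training points are fixed in advance. We construct two gapped families that differ in the sign of one local term. A local observable separates them by more than $2\epsilon$ at the centre of the parameter cube. At a random point, their ground states are so close that telling them apart takes $\exp(\log^{1+D/2-o(1)}(1/\epsilon))$ samples.

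**Matching fewer parameters.** We also show that the learner need not match all the relevant parameters at once. It suffices to match about $\log^{1+D/2}(1/\epsilon)$ of them at a time and to combine the resulting averages with signs. This attains the lower bound up to powers of $\log\log(1/\epsilon)$ in the exponent.

## II. Summary of main results

Let $\Lambda\subset\mathbb Z^D$ be a cube of $n$ qubits, with distances measured in the $\ell_\infty$ norm. Throughout, $S:=\log(1/\epsilon)$.

**Definition II.1 (Gapped family).** The family $H(x)=\sum_{j\in\Lambda}h_j(x_j)$, $x\in[-1,1]^\Lambda$, is *$(r_0,h,\gamma)$-gapped* if:

- each $h_j$ is continuously differentiable and supported within distance $r_0$ of $j$, with $\|h_j\|,\|h_j'\|\le h$;
- for every $x$, $H(x)$ has a unique ground state $\psi(x)$ and spectral gap at least $\gamma$.

We write $f_O(x)=\langle\psi(x)|O|\psi(x)\rangle$.

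**Definition II.2 (Learner).** A learner knows $\Lambda,r_0,h,\gamma$. It receives points $x^1,\dots,x^N$ and one copy of each $\psi(x^i)$, and outputs functions $\hat f_O$. It is an *$(\epsilon,\delta)$-learner* if, for every $(r_0,h,\gamma)$-gapped family, with probability at least $1-\delta$,
$$\sup_x|f_O(x)-\hat f_O(x)|\le\epsilon\|O\|$$
for all observables $O$ supported in a ball of radius $r_0$.

The algorithm of [1] uses only the geometry of the family, so it needs no more information than this. If the terms $h_j$ were supplied as well, a learner with unlimited time would need no samples.

### A. Lower bound

**Theorem II.3 (Sample lower bound).** For each $D\ge2$ there are constants $r_0,h,C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\delta\le1/4$, and let $\Lambda$ have side at least $S^5$. Then every $(\epsilon,\delta)$-learner for $(r_0,h,4/5)$-gapped families needs
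$$N\ge\log(n/\delta)\,\exp\big(S^{1+D/2}/(\log S)^C\big).$$
This holds for arbitrary collective measurements, and for any joint distribution of the training points that is fixed in advance.

**Proof ideas:** We make a gapped ground state run a parallel computation, with small amplitude, inside a box of side $r$. Reading one random parameter from each of $d$ sub-boxes costs a factor of roughly $\exp(-r\,d^{1/2-1/D})$ in amplitude. The cost is low because all $d$ probes share one unit of excitation energy (Appendix D).

A small sample cheaply tests whether $x$ is near a hidden point, but it has false positives. We cancel them by destructive interference with a larger sample, whose own false positives are cancelled by a still larger one, and so on. The correction at sample size $d$ needs an amplitude of only about $e^{-d}$. All corrections are therefore affordable once $d\gtrsim r\,d^{1/2-1/D}$, which gives $S\approx r^{2D/(D+2)}$. The signal left at a random point is $e^{-\Omega(r^D)}$, and $r^D\approx S^{1+D/2}$ (Appendix E).

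### B. A matching algorithm

**Theorem II.4 (Learning algorithm).** Fix $D\ge2$ and $r_0,h,\gamma>0$. For small enough $\epsilon$ and all $\delta\le1/4$, there is an $(\epsilon,\delta)$-learner that uses independent uniform training points, single-qubit Pauli measurements, and
$$N\le\log(n/\delta)\,\exp\big(C\,S^{1+D/2}(\log S)^{D/2}\big).$$

The main ingredient concerns a single Hamiltonian.

**Theorem II.5 (Multi-point response).** Let $H$ be a Hamiltonian on $\Lambda$ with range $r_0$, strength $h$, a unique ground state and gap $\gamma$. Let $V_1,\dots,V_k$ be Hermitian, of norm at most $1$, and supported within distance $r_0$ of sites at mutual distance at least $\ell$. Let $E(z)$ be the ground energy of $H+\sum_iz_iV_i$. If $2\le k\le\ell^2$, then
$$|\partial_1\cdots\partial_kE(0)|\le k!\,C^k\,e^{-c\ell\sqrt k},$$
where $C,c>0$ depend only on $D,r_0,h,\gamma$.

**Proof ideas:** Around each $V_i$ we build a positive operator $G_i$ that is exponentially large on excitations close enough to feel $V_i$. Conjugation by $G_i^\theta$ changes the Hermitian part of $H$ by only $O(\theta^2)$. We can thus conjugate at all $k$ places with $\theta\approx k^{-1/2}$ and keep the resolvent bounded. Each perturbation then contributes a factor $e^{-c\theta\ell}$ (Appendix B).

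For the algorithm, we cut the lattice into cubes of side about $\sqrt S$. By Theorem II.5, joint effects of about $S$ cubes are negligible. It is enough to learn the dependence on that many cubes at a time, and they contain about $S^{1+D/2}$ parameters (Appendix C).

## III. Comparison to previous work

### A. Learning within a phase

The parameters chosen in [1] for locally indistinguishable families give a precision dependence $\exp(O(S^{D+1}))$. For gapped families, Theorem II.4 lowers the exponent to $1+D/2$, and Theorem II.3 shows that it cannot be lowered further.

Lewis et al. [3] obtained a quasi-polynomial bound for the mean-square error. Wanner et al. [4] removed its dependence on $n$, and noted the absence of lower bounds in this line of work. Šmíd and Bondesan [5] treated long-range interactions. Che, Gneiting and Nori [6] obtained uniform guarantees polynomial in $1/\epsilon$ when the number of parameters is fixed.

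The sample lower bound of [2] concerns families of states constrained by a gradient bound, which need not be gapped ground states with local parameters. Kumar et al. [7] prove hardness results for a different task, using local statistical queries. We are not aware of an earlier sample lower bound superpolynomial in $1/\epsilon$ for the families of Definition II.1.

### B. Clustering and circuit Hamiltonians

For $k=2$, Theorem II.5 is the known exponential locality of perturbations [9], which is proved with Gaussian filters as in [8]. The diameter of $k$ points at mutual distance $\ell$ can be as small as about $\ell k^{1/D}$. For $D\ge3$, our estimate is therefore stronger than decay in the diameter. Its proof adapts the Combes–Thomas method [11]. A square root of similar origin appears in the concentration bound of Kuwahara et al. [10].

Appendix D starts from space-time circuit Hamiltonians [12, 13] with weighted clocks [14]. We estimate the clock using Moser's logarithmic energy inequality [15] and the random-path bound on effective resistance [16]. The telescoping in Appendix E is related in spirit to Bernoulli factories [17]. The new ingredients are the tree clock, the way the gap is kept constant, and the exact cancellation between computations of different sizes.

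## IV. Discussion and Conclusions

**Learning.** In $D\ge2$, the worst-case guarantee of [1] has an intrinsically quasi-polynomial cost for gapped ground states, with exponent $1+D/2$. The lower bound does not cover mean-square error, adaptively chosen training points, or Gibbs states at fixed temperature. Our hard families are finely tuned and are not translation invariant. They depend on $x$ through sines and cosines, as the general model of [1] allows. We leave open the exponent for affine dependence on $x$.

**Clustering.** For $D\ge3$, the power $\sqrt k$ in Theorem II.5 cannot be raised to $k^{1/2+\alpha}$ for any $\alpha>0$. Otherwise, running Appendix C with $k\approx\ell^2\approx S^{1/(1+\alpha)}$ would contradict Theorem II.3.

# Supplemental Material

## Appendix A: Preliminaries

The constants $C,c>0$ depend only on $D,r_0,h,\gamma$ and may change from line to line.

Let $B$ be a ball of radius $R$, and let $H_B$ be the sum of the terms of $H$ supported in $B$. Write $\tau_t(V)=e^{iHt}Ve^{-iHt}$, and define $\tau_t^B$ likewise from $H_B$. If $V$ is supported within distance $r_0$ of the centre of $B$, the Lieb–Robinson bound [18, 8] gives
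$$\|\tau_t(V)-\tau_t^B(V)\|+\|[H-H_B,\tau_t^B(V)]\|\le C\|V\|\,e^{C|t|-cR}.\tag{A1}$$

Suppose $H$ has a unique ground state of energy $0$ and gap $\gamma$. For any matrix $\Delta$ with $\|\Delta\|\le\gamma/4$, the projector
$$P(\Delta)=\frac1{2\pi i}\oint_{|\zeta|=\gamma/2}(\zeta-H-\Delta)^{-1}\,d\zeta\tag{A2}$$
has rank one and norm at most $2$. It is analytic in $\Delta$, as is the associated eigenvalue.

**Lemma A.1 (Extrapolation from small sets).** Let $\phi$ be a real function on the subsets of $[M]$, all of whose mixed differences in $k$ distinct elements are at most $\beta$ in absolute value. There are coefficients $c_A$, depending only on $M$ and $k$, such that
$$\Big|\phi([M])-\sum_{|A|<k}c_A\phi(A)\Big|\le M^k\beta,\qquad\sum_{|A|<k}|c_A|\le(2M)^k.$$

*Proof.* Let $F(p)=\mathbb E\,\phi(A)$, where $A$ contains each element independently with probability $p$. Then $F^{(j)}(p)/j!$ is a sum of $\binom Mj$ averaged mixed differences of order $j$. At $p=0$, each is a signed sum of $2^j$ values of $\phi$ on sets of size at most $j$. Apply Taylor's theorem to $F(1)$, with remainder of order $k$. ∎

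## Appendix B: Multi-point response

We prove Theorem II.5. Shift $H$ so that $H\psi=0$, and subtract $\langle\psi|V_i|\psi\rangle$ from each $V_i$. This does not change the derivative, since $k\ge2$. We may assume that $\ell$ exceeds a large constant: otherwise $k$ is bounded, and Cauchy's estimate with (A2) suffices.

### 1. A weight for each perturbation

**Lemma B.1.** Let $V$ be one of the $V_i$, and let $B$ be the ball of radius $\ell/3$ around its site. There are Hermitian operators $A$ and $G\ge1$, supported in $B$, with the following properties. Put $W=V+i[H,A]$ and $\Delta_\theta=G^\theta HG^{-\theta}-H$. For $0<\theta\le1/4$:

1. $\|\Delta_\theta+\Delta_\theta^\dagger\|\le C\theta^2$.
2. $\|\Delta_\theta\psi\|$, $\|\Delta_\theta^\dagger\psi\|$ and $\|(G^{-\theta}-1)\psi\|$ are at most $e^{-c\ell}$.
3. $\|WG^{-\theta}\|\le Ce^{-c\theta\ell}$.

*Proof.* Let $g$ be the centred Gaussian density of variance $\ell$, and let $p(t)=e^{-|t|}/2$. Define
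$$Y=\int g(t)\tau_t^B(V)\,dt,\qquad W^\circ=\int p(t)\tau_t^B(Y)\,dt,\qquad Q=\int p(t)\tau_t^B(Y^2)\,dt,$$
$$A=\int(g*p)(t)\int_0^t\tau_s^B(V)\,ds\,dt.$$
Then $W^\circ=V+i[H_B,A]$. Operator convexity of the square, and integration by parts with $|p'|=p$, give
$$(W^\circ)^2\le Q,\qquad -Q\le i[H_B,Q]\le Q.\tag{B1}$$

For any fixed $c_0>0$, the densities $g$ and $p$ have mass and absolute first moment $e^{-\Omega(\ell)}$ outside $|t|\le c_0\ell$. Inside this interval we use (A1), with $c_0$ small. For the full dynamics,
$$\Big\|\int g(s)\tau_{t+s}(V)\psi\,ds\Big\|=\|e^{-\ell H^2/2}V\psi\|\le2e^{-\ell\gamma^2/2}.$$
It follows that, for some constant $a>0$,
$$\|Q\psi\|,\quad\|[H-H_B,Q]\|,\quad\|W-W^\circ\|\ \le\ e^{-10a\ell}.\tag{B2}$$
Set $G=1+e^{a\ell}Q$, so that $\|G\|\le5e^{a\ell}$.

*Property 1.* By (B1) and (B2), $X:=G^{-1/2}[G,H]G^{-1/2}$ has norm at most $2$. Work in an eigenbasis of $G$, and let $s$ be the logarithm of the ratio of two eigenvalues. The corresponding entry of $X$ is that of $H$ multiplied by $2\sinh(s/2)$. For $\Delta_\theta+\Delta_\theta^\dagger$, the factor is $2(\cosh\theta s-1)$. Their ratio
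$$m(s)=\frac{\cosh\theta s-1}{\sinh(s/2)}$$
satisfies $\|m\|_{L^2}+\|m'\|_{L^2}\le C\theta^2$ for $\theta\le1/4$. Hence $m(s)=\int\hat m(t)e^{its}dt$ with $\|\hat m\|_{L^1}\le C\theta^2$. The claim follows from
$$\Delta_\theta+\Delta_\theta^\dagger=\int\hat m(t)\,G^{it}XG^{-it}\,dt.$$

*Property 2.* Let $F=G^{\pm\theta}-1$. Since $G\ge1$, we have $\|F\psi\|\le\|(G-1)\psi\|\le e^{-9a\ell}$. Since $F$ is supported in $B$,
$$\|HF\psi\|^2\le\|F\psi\|\,\|[H,[H,F]]\psi\|\le C\ell^{2D}e^{-8a\ell}.$$
The vectors $\Delta_\theta\psi$ and $\Delta_\theta^\dagger\psi$ have the form $G^{\mp\theta}HF\psi$. Their norms are therefore at most $C\ell^De^{-3a\ell}$.

*Property 3.* By (B1), $\|W^\circ G^{-1/2}\|\le e^{-a\ell/2}$. So $W^\circ$ has norm at most $e^{-a\ell/4}$ on the spectral subspace $G\le e^{a\ell/2}$. On its complement, $G^{-\theta}\le e^{-a\theta\ell/2}$. Finally, (B2) lets us replace $W^\circ$ by $W$. ∎

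### 2. Proof of Theorem II.5

Apply the lemma to each $V_i$. No term of $H$ meets two of the balls, and $W_i$ commutes with $G_j$ for $i\ne j$. In particular,
$$e^{-i\sum z_iA_i}\Big(H+\sum_iz_iV_i\Big)e^{i\sum z_iA_i}=H+\sum_i\big(z_iW_i+O(z_i^2)\big).$$
Terms divisible by some $z_i^2$ do not affect the coefficient of $z_1\cdots z_k$ in the eigenvalue. We may therefore replace each $V_i$ by $W_i$.

Take $\theta=c_1/\sqrt k$, with $c_1$ small. For $I\subseteq[k]$, put $M_I=\prod_{i\in I}G_i^\theta$. Then
$$H_I:=M_IHM_I^{-1}=H+\sum_{i\in I}\Delta_{i,\theta}.$$
By property 1, the compression of $H_I$ to $\psi^\perp$ has Hermitian part at least $7\gamma/8$. By property 2, the other three blocks of $H_I$ have norm at most $\ell^2e^{-c\ell}$. Writing $R=(\zeta-H)^{-1}$, we conclude that
$$\|M_IRM_I^{-1}\|\le C\qquad\text{for }|\zeta|=\gamma/2.\tag{B3}$$
Integrating over the circle gives $\|M_I\psi\|\,\|M_I^{-1}\psi\|\le C$. The $G_i^{-\theta}$ are contractions, so property 2 gives $\|M_I^{-1}\psi\|\ge1/2$. Thus $\|M_I\psi\|\le C$.

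Let $i_1,\dots,i_j$ be distinct, and put $I_s=\{i_1,\dots,i_s\}$. Then $M_{I_{s-1}}W_{i_s}M_{I_s}^{-1}=W_{i_s}G_{i_s}^{-\theta}$. Inserting these weights and using (B3) and property 3 yields
$$|\langle\psi|RW_{i_1}R\cdots W_{i_j}R|\psi\rangle|\le(Ce^{-c\theta\ell})^j\qquad(j\ge1).$$

Let $b(z)=\langle\psi|P(\sum_iz_iW_i)|\psi\rangle$. Both $b(z)$ and $E(z)b(z)$ are contour integrals of the perturbed resolvent, with constant terms $1$ and $0$. For non-empty $I$, their coefficients of $\prod_{i\in I}z_i$ are thus at most $|I|!\,\eta^{|I|}$ in absolute value, where $\eta=Ce^{-c\theta\ell}$.

Now expand $E=Eb\sum_{s\ge0}(1-b)^s$. The coefficient of $z_1\cdots z_k$ is bounded by a sum over ordered partitions of $[k]$:
$$\sum_{(J_0,\dots,J_s)}\prod_t|J_t|!\,\eta^{|J_t|}=k!\,2^{k-1}\eta^k.$$
Since $\theta k=c_1\sqrt k$, the theorem follows. ∎

## Appendix C: The learning algorithm

We prove Theorem II.4. After changing $\epsilon$ by a constant factor, it suffices to treat the $O(n)$ local Pauli strings. Fix one of them, $O$, and write $f=f_O$.

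The value $f(x)$ is the derivative of the ground energy in the direction $O$. A mixed derivative of $f$ in distinct coordinates $x_j$ is the mixed derivative of the energy in the directions $O$ and $h_j'(x_j)$. So Theorem II.5 applies to it. In particular, $|\partial_jf|\le Ce^{-c\operatorname{dist}(j,O)}$, where (A2) covers the sites near $O$.

**Step 1: few cubes at a time.** Put $k=\lceil S/\log S\rceil$ and $\ell=\lceil C_1\sqrt{S\log S}\rceil$. Tile $\mathbb Z^D$ with cubes of side $\ell$. Keep the $M\le S^{O(1)}$ cubes within distance $C_0S$ of $O$.

Fix a target $x$. For a set $A$ of these cubes, let $\phi(A)$ be the mean of $f$ when the coordinates in $A$ equal those of $x$ and all others are uniform. For large $C_0$, the derivative bound gives $|\phi([M])-f(x)|\le\epsilon/3$.

Among any $k$ cubes, some $k'\ge ck$ are at distance at least $\ell$ from each other and from $O$. A mixed difference of $\phi$ of order $k$ is a signed sum of at most $2^k$ averaged mixed differences of $f$ in those $k'$ cubes. Each of these is an integral of at most $\ell^{Dk'}$ mixed derivatives, with one site in each cube. By Theorem II.5, the error in Lemma A.1 is at most
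$$M^k\,2^k\,(C\ell^D)^{k'}\,(k'+1)!\,e^{-c\ell\sqrt{k'}}\le e^{CS-cC_1S}.$$
The constants here do not depend on $C_1$ once $S\ge\ell$. For large $C_1$, the error is at most $\epsilon/3$.

The coefficients in Lemma A.1 have total size $(2M)^k=e^{O(S)}$. It therefore suffices to estimate each $\phi(A)$ with $|A|<k$ to a precision $\epsilon'=e^{-O(S)}$. Such a set contains at most $b:=k\ell^D$ coordinates.

**Step 2: few coordinates at high resolution.** Let $k_2=\lceil\log(6/\epsilon')\rceil=O(S)$. Partition $[-1,1]$ into equal coarse intervals of length $\eta_1\asymp1/(bk_2)$. Refine these into equal fine intervals of length $\eta_2\asymp\epsilon'/b$. Both implied constants are taken small.

For a set $A'$ of coordinates in $A$, let $\phi'(A')$ be the mean of $f$ over the following box:

- coordinates in $A'$ range over the fine interval containing $x_j$;
- the other coordinates in $A$ range over the coarse interval containing $x_j$;
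- all remaining coordinates range over $[-1,1]$.

When $A'$ contains every coordinate of $A$, this mean is within $Cb\eta_2\le\epsilon'/3$ of $\phi(A)$.

A mixed difference of $\phi'$ of order $k_2$ is an average of mixed differences of $\operatorname{tr}[O\,P(\sum_jz_j\Delta_j)]$ over $z\in\{0,1\}^{k_2}$, where $\|\Delta_j\|\le h\eta_1$. By (A2), this function is analytic and bounded by $2$ for $|z_j|\le\gamma/(4h\eta_1k_2)$. We choose $\eta_1$ so that this radius is at least $1+eb$. Cauchy's estimate then bounds the mixed difference by $2(eb)^{-k_2}$.

Apply Lemma A.1 again. Up to error $2\epsilon'/3$, the value $\phi(A)$ is a combination of the $\phi'(A')$ with $|A'|<k_2$. The coefficients have total size $e^{O(S\log S)}$.

**Step 3: estimating the box averages.** Each box used has probability at least $(\eta_1/2)^b(\eta_2/2)^{k_2}=e^{-O(U)}$, where
$$U=b\log S+S^2=O\big(S^{1+D/2}(\log S)^{D/2}\big).$$
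Over all targets $x$ and strings $O$, only $ne^{O(U)}$ pairs of a string and a box occur.

Measure each qubit of each sample in a uniformly random Pauli basis. This gives a bounded unbiased estimate $Y_i$ of $f_O(x^i)$ [20]. Estimate the mean of $f$ over a box $\mathcal B$ by
$$\frac1{N\Pr(\mathcal B)}\sum_iY_i\,\mathbf 1[x^i\in\mathcal B].$$
The required precision is $e^{-O(S\log S)}$. By Hoeffding's inequality [19] and a union bound, $N=\log(n/\delta)e^{O(U)}$ samples attain it for all pairs with probability at least $1-\delta$. ∎

## Appendix D: Tree protocols inside a gapped ground state

Consider the $2^D$-ary tree of depth $L$, with $L$ large. Each leaf $j$ carries a parameter $x_j$, and we put $y_j=\cos^2(\pi x_j/2)$. In this appendix and the next, constants depend only on $D$.

A *depth-$k$ protocol* is the following randomised computation.

1. Independently, each node of depth $k$ picks a uniformly random leaf $j$ below it and receives a bit that is $1$ with probability $y_j$.
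2. From depth $k$ upwards, each node runs a Boolean circuit on what it has received and sends a message to its parent. The circuit has at most $L^4$ gates of bounded fan-in and fan-out, which may include coins of arbitrary fixed bias.
3. The root outputs a sign. We write $a_k(x)$ for its expectation.

**Proposition D.1.** Let a depth-$k$ protocol be given for each $k$ in a non-empty set $\mathcal K\subseteq\{1,\dots,L\}$. There is a family $H_0(x)\ge0$ on a cube of side at most $L^C2^L$, with constant range, strength and derivative bound, in which each $x_j$ enters one term. There are also a local projector $\Pi$ and a unit vector $|\star\rangle$ such that, for all real $x$:

1. The ground energy $E$ is at most $1/10$, and all other eigenvalues are at least $1$.
2. $\langle\star|H_0(x)|\star\rangle\le2$, and the ground state satisfies
$$\Pi\psi_0(x)=\nu\sum_{k\in\mathcal K}\omega_k\,a_k(x)\,|\star\rangle,\qquad \tfrac9{10}\le\nu\le1.$$
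3. The numbers $\omega_k$ depend neither on $x$ nor on the biases of the coins. For a constant $C_*$,
$$\omega_k\ge e^{-S_k},\qquad S_k:=L^{C_*}2^{L+(D/2-1)k}.$$

*Proof outline.* Section 1 lays out the protocols as a network. Section 2 gives the network a clock and bounds its propagator. Section 3 builds the Hamiltonian.

### 1. The network

The network consists of *elements* joined by directed arcs. It has three parts.

**Skeletons.** Put $w=(D+1)L^2$ and $T=3+(L+1)(L^4+w)$. Each $k\in\mathcal K$ has its own skeleton. Its elements are the pairs $(v,s)$, where $v$ has depth at most $k$ and $1\le s\le T$. With $u$ the parent of $v$, its arcs are
$$(v,s)\to(v,s+1),\qquad(u,s)\to(v,s),\qquad(v,s)\to(u,s+w),\tag{D1}$$
whenever both ends exist.

A node $v$ of depth $k$ will receive its bit at $(v,2)$. For a node $v$ of depth $j$, assign its gates to consecutive elements $(v,s)$, starting at $s=3+(k-j)(L^4+w)$. Add an arc for each bit passed to a gate, and one that carries the output to $(\mathrm{root},T)$. With this schedule, the added arcs are implied by the order generated by (D1). Degrees remain bounded.

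Finally, replace every arc by a *wire*, that is, a directed path of new elements.

**Probes.** For each $k\in\mathcal K$, place a *junction* at every node of depth at least $k$. Join it by wires to the junctions for the same $k$ at its children. A junction of depth less than $L$ is a *switch*: it has a register that selects one child.

At each leaf there is one directed *track*, shared by all $k$, into which the junctions of that leaf feed. The last element of the track is the *query element*. The junctions, their wires and the tracks are called *outbound*. Each outbound element has a *twin*.

The probe of a node $v$ of depth $k$ leaves $(v,1)$ and enters the junction at $v$. It follows the switches to a leaf and the track to the query element. It then returns through the twins, in reverse order, to $(v,2)$. We regard this entire route as one additional wire from $(v,1)$ to $(v,2)$.

**Selection.** A *source* element is followed by a track at the root. This track feeds the elements $(\mathrm{root},1)$ of the skeletons in turn, with a binary switch at every exit except the last. The source and this track are also outbound and have twins. From $(\mathrm{root},T)$, the route returns through these twins to the twin of the source, which we call the *sink*.

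A *routing* $\rho$ assigns values to all switch registers. It selects one skeleton and a route for each of its probes. Let $\mathcal P_\rho$ be the acyclic graph of the elements used. A uniform routing selects each $k$ with probability $\alpha_k\ge2^{-L}$, and sends the probes to independent uniform leaves.

**Layout.** Identify the nodes with the dyadic cubes of $[0,2^{L+1}]^D$. The centre $z_v$ of a node of depth $j$ has coordinates that are odd multiples of $2^{L-j}$.

Each node has at most $B:=L(T+1)$ skeleton elements and junctions. Number them by integers $0\le\iota<B$, in a way that depends only on the depth. Give consecutive numbers to the first junction of a probe and its two endpoints. Do the same for each pair $(\mathrm{root},1),(\mathrm{root},T)$.

Place number $\iota$ at $2Bz_v+(\iota,\dots,\iota)$. Tracks run along these diagonals, with the source at the start of the root's track. Each twin sits at the same point as its original.

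A wire between numbered elements follows the lattice path that corrects one coordinate at a time. Within a node, it has one element per point. Between depths $j-1$ and $j$, the path has length between $DB2^{L-j}$ and $3DB2^{L-j}$. We spread exactly $3DB2^{L-j}$ elements evenly along it.

Each lattice point $p$ then holds $O(1)$ elements. Indeed, since $D\ge2$, a point on a wire shares a coordinate with one endpoint. That coordinate determines the number and depth of the endpoint. Moreover, $\lfloor p/2B\rfloor$ lies inside the cube of that endpoint's node or of its parent. This leaves $O(1)$ possible endpoints, each of bounded degree.

All routes of a given probe have the same length. So the isomorphism type of $\mathcal P_\rho$ depends only on $k$. Let $\ell_i$ be the number of elements in the wire containing $i$, counting a probe as one wire. Put $\ell_i=0$ if $i$ lies on no wire. Then
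$$\sum_{i\in\mathcal P_\rho}(1+\ell_i)\le L^C\sum_{j\le k}2^{Dj}4^{L-j}\le L^{C'}2^{2L+(D-2)k}.\tag{D2}$$

### 2. The clock

A *configuration* is a set $c\subseteq\mathcal P_\rho$ closed under taking predecessors. Its elements are *on*. The clock graph has vertices $(c,b)$, where $b\in\{0,1\}$ is a *marker*. An edge either flips one element, or flips $b$ while the sink is on. The graph is connected. Put $\mathrm{start}=(\emptyset,0)$ and $\mathrm{end}=(\emptyset,1)$.

By (D1), the skeleton part of a configuration is described by heights $s_v\in\{0,\dots,T\}$ with $0\le s_u-s_v\le w$. Here $s_v$ counts the elements $(v,\cdot)$ that are on. Let $q=e^{-1/L}$, and define
$$\pi_0(s)=\prod_{v\ne\mathrm{root}}q^{\,s_u-s_v}(1-q)^{\mathbf 1[s_v\ge1]}.$$
Given the root height, this is the probability of obtaining $s$ from the recursion $s_v=(s_u-\xi_v)_+$. The $\xi_v$ here are independent, with $\Pr(\xi_v=j)=(1-q)q^j$ for $j\ge0$. Hence $\pi_0$ has mass at most $1$ for each root height.

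A wire is *open* if its tail is on and its head is off. An open wire of $\ell$ elements has its first $j$ elements on, for some $0\le j\le\ell$. Give this state the weight
$$m_\ell(j)=\frac1{2(\ell+1)}+\tfrac14\mathbf 1[j=0]+\tfrac14\mathbf 1[j=\ell].$$
These weights sum to $1$. Let $\pi(c,b)$ be $\pi_0$ times the weights of all open wires. Then
$$\pi(\mathrm{start})=\pi(\mathrm{end})=1,\qquad\sum_{c,b}\pi(c,b)\le C(T+B)\le L^C.\tag{D3}$$

Turning on an element $i$ multiplies $\pi$ by a number $\lambda_i$ that does not depend on the configuration. For a wire element this is clear. For a skeleton element, $\pi_0$ changes by a fixed factor, all incoming wires are full, and all outgoing wires are empty.

The number $\lambda_i$ does not depend on $\rho$ either. It equals $1$ on the selection route, and on every probe element except the first and last.

Let $K_\rho$ be the symmetric matrix defined by
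$$\langle\sqrt\pi\,u|K_\rho|\sqrt\pi\,u\rangle=\sum_{e=\{a,a'\}}\Gamma_e\,|u_a-u_{a'}|^2,\qquad\Gamma_e=\frac{\pi_a\pi_{a'}}{\pi_a+\pi_{a'}}.$$

**Lemma D.2 (A path that stays near equilibrium).** There is a random path from start to end that flips each element at most twice and the marker once. It uses any given edge $e$ that flips $i$ with probability at most $C(1+\ell_i)\Gamma_e$. The same holds for marker edges, with $\ell_i=0$.

*Proof.* Draw the variables $\xi_v$. Independently, draw a resting position from $m_\ell$ for each wire. We condition on the event that $\xi_v<w$ for all $v$. Its probability is at least $1-2\cdot2^{DL}q^w\ge1/2$, so conditioning at most doubles any probability.

For $t=0,\dots,T-1$, let $A$ run through the initial segments of a depth-first preorder of the tree of depth $k$. Put
$$s_v^{t,A}=\Big(t+\mathbf 1[v\in A]-\sum_{v'}\xi_{v'}\Big)_+,$$
where the sum is over the non-root nodes on the path from the root to $v$. These heights are admissible. Each step either changes nothing or raises one height by one.

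At most $2^DL$ tree edges leave $A$. On these edges, the recursion for $s^{t,A}$ uses $\xi_v+1$ in place of $\xi_v$. The law of $\xi_v+1$ is pointwise at most $q^{-1}$ times that of $\xi_v$. Therefore
$$\Pr(s^{t,A}=s)\le2e^{2^D}\pi_0(s).\tag{D4}$$

The path first turns on the outbound selection route. It then follows the heights above. To turn on a skeleton element $g$, it does three things:

1. It fills the incoming wires of $g$, one at a time in a fixed order.
2. It turns on $g$.
3. It advances the outgoing wires of $g$ to their resting positions, one at a time in a fixed order.

When the root reaches height $T$, the path turns on the return route to the sink and flips the marker. It then retraces its steps.

Consider the configuration just before, or just after, a given element $i$ is turned on while $g$ is being treated. There are at most two choices of $g$. Once these choices are fixed, $A$ is determined, and the root height determines $t$. So (D4) bounds the probability of the skeleton part.

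Every open wire not incident to $g$ is at its independent resting position, which contributes exactly its factor in $\pi$. The wire containing $i$, if there is one, has weight at least $1/(2\ell_i+2)$. Each of the other $O(1)$ wires at $g$ is either resting or at an end, where its weight is at least $1/4$. The fixed order determines which case applies.

The configuration thus occurs with probability at most $C(1+\ell_i)\pi$. The same argument covers the selection route and the marker, since all open wires are then resting. The bound holds at both ends of $e$, and $\Gamma_e\ge\frac12\min(\pi_a,\pi_{a'})$. ∎

**Lemma D.3 (Clock propagator).** For $0\le E\le1/10$, let $\mathcal G_\rho=(K_\rho/10+1-E)^{-1}$. If $\rho$ selects $k$, then
$$\langle\mathrm{end}|\mathcal G_\rho|\mathrm{start}\rangle\ge\exp\big(-L^C2^{L+(D/2-1)k}\big).$$

*Proof.* The matrix $\mathcal G_\rho^{-1}$ is positive definite and irreducible, with non-positive off-diagonal entries. Hence $\mathcal G_\rho|\mathrm{start}\rangle=\sqrt\pi\,u$ with $u>0$. Only the source can flip at start, so $\langle\mathrm{start}|K_\rho|\mathrm{start}\rangle\le1$. Jensen's inequality gives $u_{\mathrm{start}}\ge10/11$.

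The vector $u$ satisfies
$$\tfrac1{10}\sum_{a'\sim a}\Gamma_{aa'}(u_a-u_{a'})+(1-E)\pi_au_a=\mathbf 1[a=\mathrm{start}].$$
Divide by $u_a$ and sum over $a$. Using $e^y+e^{-y}-2\ge y^2$ and (D3), we obtain
$$\sum_{e=\{a,a'\}}\Gamma_e(\log u_a-\log u_{a'})^2\le10\sum_a\pi_a\le L^C.$$

Let $p_e$ be the probability that the path of Lemma D.2 uses $e$. That lemma gives $\sum_ep_e^2/\Gamma_e\le C\sum_i(1+\ell_i)$. Sum the increments of $\log u$ along the path, take expectations, and apply Cauchy–Schwarz:
$$|\log u_{\mathrm{end}}-\log u_{\mathrm{start}}|^2\le L^C\sum_i(1+\ell_i).$$
The claim follows from (D2). ∎

### 3. The Hamiltonian

**Gates.** Each element has a clock qubit and $O(1)$ data qubits. The source also holds the marker. A bit travels along a chain of data qubits: an output qubit at the tail of its wire, one qubit per wire element, and an input qubit at the head. The output of the protocol travels to the sink in the same way.

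The gate $U_i$ of an element first swaps in its inputs from its predecessors. A skeleton element then applies its Boolean gate reversibly, keeping its inputs. Coins are prepared by single-qubit rotations. The query element at leaf $j$ applies to the travelling qubit the rotation
$$|0\rangle\mapsto\sin(\pi x_j/2)|0\rangle+\cos(\pi x_j/2)|1\rangle.$$

Incomparable elements of $\mathcal P_\rho$ act on disjoint data qubits. So the ordered product $U_c$ of the gates in a configuration $c$ is well defined. Let $U$ be the product over all of $\mathcal P_\rho$, and let $Z$ be the Pauli operator on the data qubit of the sink. Averaging over the routings that select $k$ gives
$$\mathbb E_\rho\,\langle0|U^\dagger ZU|0\rangle=a_k(x).\tag{D5}$$

**Moves.** The *possible* predecessors and successors of an element are those it has in some routing. An element is *enabled* if all its possible successors are off and the relevant condition below holds.

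- For an element of a skeleton or of a non-probe wire, all its predecessors are on.
- For an outbound element other than the source, exactly one possible predecessor is on.
- For a twin, its original is on and exactly one possible predecessor is on.

In addition, a predecessor that is a switch must point to the element.

This rule is local, and it reads a switch register only when that switch is on. In a configuration of $\mathcal P_\rho$, the enabled elements are exactly those that can be flipped. The possible predecessor that is on tells $U_i$ where to take its input.

Let $\Pi_i$ project onto the states in which $i$ is enabled. Define the local projector
$$K_i=\frac{\Pi_i}{1+\lambda_i}\Big(\lambda_i|0\rangle\langle0|_i+|1\rangle\langle1|_i-\sqrt{\lambda_i}\,\big(|1\rangle\langle0|_i\otimes U_i+\text{h.c.}\big)\Big).$$
For the marker, use the projector $(1-X_{\mathrm{marker}}Z)/2$, controlled on the source and sink being on. Let $K^\circ$ be the sum of all these projectors, and define
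$$J_\rho|c,b\rangle=|\rho\rangle|c\rangle|b\rangle\otimes U_c(U^\dagger ZU)^b|0\rangle.$$
If the sink lies in $c$, the gates outside $c$ commute with $Z$, so $ZU_c=U_cU^\dagger ZU$. Checking each move now gives
$$K^\circ J_\rho=J_\rho K_\rho.\tag{D6}$$

**One unit of energy for every excitation.** An element is *blank* if its clock, data and marker qubits are $0$ and its switch register, if any, is in the uniform superposition.

Call the twins and the elements of leaf tracks *transit* elements. In the states $J_\rho|c,b\rangle$, a transit element that is off is blank. To see this, note that on each chain of data qubits only one can be non-zero. It is the one at the last element that is on, or at the tail if none is on. Every move preserves this property, in both directions.

Every non-transit element other than the source has a non-transit predecessor that is on whenever the element is enabled. Choose one as its *parent*. This defines a tree rooted at the source.

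Give each non-transit element $i$ a *flag* qubit. Let $\chi_i$ be the projector onto "$i$ is not blank, or a child of $i$ is flagged". Let $P$ be the sum of the commuting local projectors onto the following events:

- the flag of a non-transit element $i$ differs from $\chi_i$;
- a transit element is not blank, and none of its possible predecessors is on;
- the source is flagged.

In a state of zero energy, the first and third kinds of term force all non-transit elements to be blank and unflagged. The possible-predecessor relation among transit elements is acyclic, so the second kind forces them to be blank too. Call this state $|\mathrm{vac}\rangle$. Then
$$P\ge1-|\mathrm{vac}\rangle\langle\mathrm{vac}|.\tag{D7}$$

Let $\mathcal F$ be the isometry that appends the correct flags: $i$ is flagged exactly when it or a descendant is not blank. Let $C_i$ flip the flag of $i$, controlled on $\chi_i$. Obtain $K$ from $K^\circ$ by replacing $K_i$ with $C_iK_iC_i$ for each non-transit $i$.

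A move at $i$ can change whether $i$ is blank. It cannot do so for any other element, since the only other data and switch registers it involves belong to elements that are on. The parent of $i$ is on, so no flag except that of $i$ needs updating. The two factors $C_i$ erase and recompute that flag. Transit moves and marker moves require no update. Thus
$$K\mathcal F=\mathcal FK^\circ.\tag{D8}$$

**Proof of Proposition D.1.** Set $H_0=K/10+P$. Replace each lattice point by a block of constant size, so that each site holds one qubit. Put the term $|1\rangle\langle1|$ on unused sites. The locality claims follow from the layout. Since $K\ge0$, (D7) shows that the second eigenvalue of $H_0$ is at least $1$.

Let $\mathcal H$ be the span of the vectors $\mathcal FJ_\rho|c,b\rangle$. By (D6) and (D8), it is invariant under $K$. It contains $|\mathrm{vac}\rangle$, which is the uniform superposition of the orthonormal vectors $\mathcal FJ_\rho|\mathrm{start}\rangle$. On $\mathcal H$, only the source flag contributes to $P$. So $P$ acts there as $1-|\mathrm{vac}\rangle\langle\mathrm{vac}|$.

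For $0\le E\le1/10$, put $\varphi=(K/10+1-E)^{-1}|\mathrm{vac}\rangle\in\mathcal H$. Then
$$\langle\mathrm{vac}|\varphi\rangle=\mathbb E_\rho\,\langle\mathrm{start}|\mathcal G_\rho|\mathrm{start}\rangle.$$
This is at most $1$ at $E=0$. By Jensen's inequality, it is at least $1$ at $E=1/10$. Choose $E$ so that it equals $1$. This choice depends only on the clock graphs, and hence neither on $x$ nor on the biases.

With this choice, $H_0\varphi=E\varphi$ and $1\le\|\varphi\|\le10/9$. So $\psi_0=\nu\varphi$ is the ground state, with $\nu=1/\|\varphi\|$.

Let $|\star\rangle$ be the correctly flagged state with marker $1$ and everything else blank. Only the source is enabled in it, so $\langle\star|H_0|\star\rangle\le11/10$. Let $\Pi$ project onto "the source is off, the marker is $1$, and the child of the source is unflagged". On $\mathcal H$, it acts as $|\star\rangle\langle\star|$. Finally,
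$$\langle\star|\varphi\rangle=\mathbb E_\rho\big[\langle\mathrm{end}|\mathcal G_\rho|\mathrm{start}\rangle\,\langle0|U^\dagger ZU|0\rangle\big].$$
The first factor depends on $\rho$ only through $k$. Let $\omega_k$ be $\alpha_k$ times this factor. Then (D5) gives property 2, and Lemma D.3 gives property 3. ∎

## Appendix E: The lower bound

### 1. Cancelling the false positives

Let $d_k=2^{Dk}$ be the number of nodes of depth $k$, and put $V=d_L$.

**Lemma E.1.** For large $L$, the protocols in Proposition D.1 can be chosen so that $\sum_k\omega_ka_k(x)=\eta\Psi(x)$, where
$$\exp\big(-L^C2^{2DL/(D+2)}\big)\le\eta\le1,\qquad0\le\Psi\le1,\qquad\Psi(0)=1.$$
Moreover, $\mathbb E\,\Psi(x)\le e^{-V/8}$ whenever the $x_j$ are independent and uniform on intervals of length $2$.

*Proof.* Let $k_0$ be the least $k$ with $2^{(1+D/2)k}\ge2^{D+3}L^{C_*+2}2^L$. For large $L$, we have $1\le k_0<L$. The definition gives
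$$S_k\le\frac{d_{k-1}}{8L^2}\quad(k\ge k_0),\qquad S_{k_0}\le d_{k_0}\le L^C2^{2DL/(D+2)}.\tag{E1}$$
Take $\mathcal K=\{k_0,\dots,L\}$ and $\eta=e^{-S_{k_0}}$.

Consider the following experiment. Each leaf $j$ draws an independent bit of mean $y_j$. Each internal node copies the bit of a uniformly random child. Let $\mu_k$ be the mean of the bits at depth $k$, and define
$$\mathsf T_k=\Big\{\mu_k\ge\frac34+\frac{L-k}{4L}\Big\},\qquad\Psi(x)=\Pr(\mathsf T_{k_0}\cap\dots\cap\mathsf T_L).$$
At $x=0$ all bits are $1$, so $\Psi(0)=1$. For uniform $x$, the leaf bits are independent and fair. Hoeffding's inequality then gives $\mathbb E\Psi\le\Pr(\mu_L\ge3/4)\le e^{-V/8}$.

Splitting according to the first test that fails,
$$\Psi=\Pr(\mathsf T_{k_0})-\sum_{k>k_0}\Pr(\mathsf E_k),\qquad\mathsf E_k=(\mathsf T_{k_0}\cap\dots\cap\mathsf T_{k-1})\setminus\mathsf T_k.\tag{E2}$$
The bits at depth $k$ have the same law as the inputs of a depth-$k$ protocol. By adding counts up the tree, a depth-$k_0$ protocol can accept with probability $\Pr(\mathsf T_{k_0})$.

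For $k>k_0$, we give a depth-$k$ protocol that accepts with the amplified probability
$$e^{d_{k-1}/(8L^2)}\Pr(\mathsf E_k).\tag{E3}$$
Suppose a node of depth $k-1$ sees that the bits of its children have mean $\bar z$. It selects the bit $z$ with probability
$$\bar z^{\,z}(1-\bar z)^{1-z}\exp\Big(\frac{z-\bar z}L-\frac1{8L^2}\Big),$$
and otherwise reports failure. By Hoeffding's lemma, these two probabilities sum to at most $1$. Higher nodes copy a random child as before. All nodes pass up the counts at each depth, and whether a failure has occurred.

On $\mathsf E_k$ we have $\mu_{k-1}-\mu_k\ge1/(4L)$. The root rejects unless $\mathsf E_k$ holds and no node has failed. In that case, it accepts with probability
$$\exp\Big(-\frac{d_{k-1}}L\Big(\mu_{k-1}-\mu_k-\frac1{4L}\Big)\Big)\le1.$$
The exponential factors multiply to $e^{d_{k-1}/(8L^2)}$, which proves (E3).

The root can realise its probability exactly. It uses one coin for each binary digit of the non-negative integer $d_k(\mu_{k-1}-\mu_k)-\lceil d_k/(4L)\rceil$, and one more for the rounding. Each node needs $O(L^2)$ gates.

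On rejection, each protocol outputs a fair sign. On acceptance, it outputs a sign of mean
$$\frac\eta{\omega_{k_0}}\quad\text{if }k=k_0,\qquad-\frac\eta{\omega_k}\,e^{-d_{k-1}/(8L^2)}\quad\text{if }k>k_0.$$
These means lie in $[-1,1]$ by (E1). The choice is not circular, since the $\omega_k$ do not depend on the biases. Equations (E2) and (E3) now give $\sum_k\omega_ka_k=\eta\Psi$. ∎

### 2. Two families that are hard to tell apart

Take $H_0$ for the protocols of Lemma E.1. Add a qubit $o$ next to the source. For $\sigma=\pm1$, define
$$H_\sigma(x)=H_0(x)+|1\rangle\langle1|_o+\tfrac\sigma{10}\,O,\qquad O=\Pi\otimes X_o.$$
The lowest eigenvalue is at most $E\le1/10$, and the second is at least $9/10$. So the gap is at least $4/5$. The ground states satisfy $\psi_-=Z_o\psi_+$.

**Lemma E.2.** We have $|\langle\psi_+(x)|\psi_-(x)\rangle|^2\ge e^{-\Psi(x)/2}$ for all $x$. Moreover, $\sigma\langle\psi_\sigma(0)|O|\psi_\sigma(0)\rangle<-\eta^2/100$.

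*Proof.* Put $a=\|\Pi\psi_0\|=\nu\eta\Psi$. The vector $\psi_0|0\rangle$ satisfies $\|(H_\sigma-E)\psi_0|0\rangle\|=a/10$. So its component orthogonal to $\psi_\sigma$ has norm at most $a/8$. In $\psi_\sigma$, the qubit $o$ is therefore $1$ with probability $p\le a^2/64\le\Psi/64$. The squared overlap is $(1-2p)^2\ge e^{-5p}$, which proves the first claim.

For the second, use the trial vector $\psi_0|0\rangle-\frac\sigma{30}\Pi\psi_0|1\rangle$. Its squared norm is at most $2$. Since $\langle\star|H_0-E+1|\star\rangle\le3$, its expectation of $H_\sigma-E$ is at most $-a^2/300$. The ground energy of $H_\sigma$ is thus at most $E-a^2/600$. It is also at least $E+\sigma\langle O\rangle/10$. Hence $\sigma\langle O\rangle\le-a^2/60$, and at $x=0$ we have $a\ge9\eta/10$. ∎

### 3. Proof of Theorem II.3

Choose the largest $L$ for which the lower bound on $\eta$ in Lemma E.1 guarantees $\eta^2\ge100\epsilon$. Then $L=\Theta(\log S)$, and
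$$V=2^{DL}\ge S^{1+D/2}/(\log S)^C.\tag{E4}$$
For small $\epsilon$, the construction fits in a cube of side $S^2$. So $\Lambda$ contains $m\ge16\sqrt n$ disjoint copies.

Give copy $g$ an independent uniform sign $\sigma_g$ and the Hamiltonian $H_{\sigma_g}(x-x^*)$ in its own parameters. Put $|1\rangle\langle1|$ on all other sites. The resulting family has gap at least $4/5$.

To choose $x^*$, let $\Psi_g$ be the function $\Psi$ of copy $g$, and put $R_g=\sum_{i\le N}\Psi_g(x^i-x^*)$. For uniform $x^*\in[-1,1]^\Lambda$, Lemma E.1 gives $\mathbb ER_g\le Ne^{-V/8}$, whatever the training points are. We can therefore fix $x^*$ so that $\bar R=\frac1m\sum_gR_g$ has expectation at most $Ne^{-V/8}$. For uniform training points, $x^*=0$ will do. By Lemma E.2, a successful learner determines every $\sigma_g$ from its predictions at $x^*$.

Condition on the training points. The samples form a product, over $g$, of pure states $\varrho_{g,\sigma_g}$. The two alternatives for copy $g$ have squared overlap $F_g\ge e^{-R_g/2}$. The operator
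$$Y_g=\tfrac14\big(\varrho_{g,+}+\varrho_{g,-}+|\varrho_{g,+}-\varrho_{g,-}|\big)$$
dominates both $\varrho_{g,\pm}/2$. Its trace is $\frac12(1+\sqrt{1-F_g})\le1-F_g/4$. Any measurement therefore identifies all the signs with probability at most
$$\prod_g\operatorname{tr}Y_g\le\exp\Big(-\frac14\sum_ge^{-R_g/2}\Big)\le\exp\Big(-\frac m4e^{-\bar R/2}\Big).$$

By Markov's inequality, $\bar R\le2Ne^{-V/8}$ with probability at least $1/2$. Hence
$$\delta\ge\tfrac12(1-e^{-y}),\qquad y=\frac m4\exp\big(-Ne^{-V/8}\big).$$
Since $\delta\le1/4$, this forces $y\le4\delta$. It follows that
$$N\ge e^{V/8}\log\frac m{16\delta}\ge\tfrac12\,e^{V/8}\log\frac n\delta.$$
Together with (E4), this proves the theorem. ∎
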